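# A Short Proof of Asymptotic Normality for Seroprevalence Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosin, Shook-Sa, Cole, and Hudgens studied nonparametric and parametric seroprevalence estimators that correct for assay error and selection bias. Their main result gives consistency, asymptotic normality, and consistent variance estimation. In this paper, the whole result is derived from exact identities and the classical central limit theorem. The key observation is that every root of the binary regression equations is a convex combination of finitely many closed-form consistent estimators. The proof needs no second derivatives, implicit function theorem, or concavity of the log-likelihood. It covers general link functions and allows strata that are never sampled.

## 1 Introduction

The fraction of positive tests in a serosurvey can misrepresent seroprevalence for two reasons: the assay makes errors, and the people tested may differ from the population of interest. The correction of Rogan and Gladen (1978) addresses the first problem, and standardization addresses the second. Rosin et al. (2021), hereafter RSCH, developed large-sample theory for estimators that combine the two. Their proofs use second-order Taylor expansions of stacked estimating equations, the Lindeberg-Feller theorem, the Sherman-Morrison-Woodbury formula, and block matrix inversion.

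For estimators with a closed form, the delta method is a well-known shortcut (e.g., DiCiccio et al., 2022). The difficulty lies in the parametric estimator, whose regression coefficients are defined only implicitly. Two economical approaches to such coefficients are available. The first follows Birch (1964), or Cox (1984), who used the implicit function theorem. It combines a local analysis of the likelihood with an argument that the maximizer lies in the region analyzed. The second, due in its general form to Hjort and Pollard (2011), combines a quadratic approximation with two lemmas on convex random functions.

In this paper, the regression equations are instead rewritten, without approximation, as the normal equations of a weighted least squares problem. The weights depend on the unknown root. However, a formula of Jacobi (1841) places the solution in a polytope that does not depend on the weights, and this polytope shrinks to the true parameter. The weights therefore converge, and the same normal equations give the limit distribution.

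This use of Jacobi's formula appears to be new, but the ingredients are old. Ben-Tal and Teboulle (1990) gave the convex hull property for weighted least squares and extended it to other fitting criteria. The resulting bound, uniform in the weights, is familiar in optimization (see Forsgren and Sporre, 2001). Weighted regression on empirical logits was advocated by Berkson (1953). The rewriting used here is a secant version of the reweighted least squares of Nelder and Wedderburn (1972), and the Rogan-Gladen ratio is handled by clearing its denominator, as in Fieller (1954).

Section 2 states the result without standardization, and Section 3 states it for the two standardized estimators. Section 4 compares the argument with earlier ones. The Appendices contain the complete proofs.

## 2 Prevalence estimation with an imperfect assay

### 2.1 Problem setup

Write $\pi$ for the prevalence, $\sigma_e$ for the sensitivity, and $\sigma_p$ for the specificity, and assume $\Delta=\sigma_e+\sigma_p-1>0$. A member of the target population tests positive with probability $\rho=\pi\sigma_e+(1-\pi)(1-\sigma_p)$.

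Binary test results $X_i$ come from three independent samples, each independent and identically distributed (iid): $n_1$ known positives, $n_2$ known negatives, and a main study of size $n_3$. With $n=n_1+n_2+n_3$, limits are taken so that $n_l/n\to c_l\in(0,1)$. Let $\hat\sigma_e$ and $\hat\sigma_p$ be the fractions of correct results in the first two samples.

Throughout, $v(r)=r(1-r)$, and normal distributions may be degenerate. Estimators may be given arbitrary values on events whose probability tends to zero.

### 2.2 Estimator and large-sample properties

Each prevalence estimator considered has the form
$$
\hat\pi=(\hat\rho+\hat\sigma_p-1)/\hat\Delta,\qquad \hat\Delta=\hat\sigma_e+\hat\sigma_p-1, \tag{1}
$$
where $\hat\rho$ is computed from the main study. Each asymptotic variance has the form
$$
V(\tau^2)=\Delta^{-2}\left\{\frac{\pi^2v(\sigma_e)}{c_1}+\frac{(1-\pi)^2v(\sigma_p)}{c_2}+\tau^2\right\}, \tag{2}
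$$
where $\tau^2$ is the asymptotic variance of $\hat\rho$.

Suppose first that the main study is a random sample of the target population, and let $\hat\rho$ be its fraction of positive results. Put $\theta=(\sigma_e,\sigma_p,\rho,\pi)^T$. Appendix A shows that the corresponding estimator $\hat\theta$ is consistent and that
$$
\sqrt n(\hat\theta-\theta)\to_d\mathcal N(0,\mathbb A^{-1}\mathbb B\mathbb A^{-T}), \tag{3}
$$
where
$$
\mathbb A=\begin{bmatrix}c_1&0&0&0\\0&c_2&0&0\\0&0&c_3&0\\ \pi&\pi-1&-1&\Delta\end{bmatrix},\qquad
\mathbb B=\operatorname{diag}\{c_1v(\sigma_e),\,c_2v(\sigma_p),\,c_3v(\rho),\,0\}.
$$
The asymptotic variance of $\hat\pi$ is $V_{\pi,RG}=V\{v(\rho)/c_3\}$, and its plug-in estimator is consistent. Here and in Section 3, Wald intervals therefore have the nominal limiting coverage whenever the asymptotic variance is positive.

### 2.3 Truncation

Truncating $\hat\pi$ to $[0,1]$ cannot increase its distance from $\pi$, so all consistency statements are preserved. If $0<\pi<1$, truncation occurs with probability tending to zero, and the limit distributions are preserved too. If $\pi\in\{0,1\}$, the normal limits refer to the untruncated estimator (1), which is the one analyzed by RSCH.

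## 3 Standardized prevalence estimation

### 3.1 Problem setup

Now let a covariate $Z$ divide the target population into strata $z_1,\dots,z_k$ with known proportions $\gamma_j$. If $\rho_j=P(X=1\mid Z=z_j)$, then $\rho=\sum_j\gamma_j\rho_j$. The main study consists of iid pairs $(X_i,Z_i)$ with these same conditional probabilities $\rho_j$, but with unknown stratum probabilities $s_j$.

Let $S=\{j:s_j>0\}$. For $j\in S$, let $n_{z_j}$ be the number of participants in stratum $j$, and let $\hat\rho_j$ be the fraction of them who test positive. Write $\hat m_j=n_{z_j}/n$ and $m_j=c_3s_j$.

### 3.2 Nonparametric standardization

Suppose every $s_j>0$, and use $\hat\rho=\sum_j\gamma_j\hat\rho_j$ in (1). Appendix B shows that consistency and (3) hold for $\theta=(\sigma_e,\sigma_p,\rho_1,\dots,\rho_k,\rho,\pi)^T$, with the block matrices
$$
\mathbb A=\begin{bmatrix}c_1&0&0&0&0\\0&c_2&0&0&0\\0&0&M&0&0\\0&0&-u^T&1&0\\ \pi&\pi-1&0&-1&\Delta\end{bmatrix},\qquad
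\mathbb B=\operatorname{diag}\{c_1v(\sigma_e),\,c_2v(\sigma_p),\,K,\,0,\,0\}. \tag{4}
$$
Here $M=\operatorname{diag}(m_j)$, $K=\operatorname{diag}\{m_jv(\rho_j)\}$, and $u=(\gamma_1,\dots,\gamma_k)^T$. The asymptotic variance of $\hat\pi$ is
$$
V_{\pi,SRG}=V\Big\{\sum_{j=1}^k\gamma_j^2v(\rho_j)/(c_3s_j)\Big\},
$$
and its plug-in estimator is consistent.

### 3.3 Parametric standardization

Some $s_j$ may now be zero. Suppose that $g(\rho_j)=h_j^T\beta$ for $j=1,\dots,k$, where the $h_j\in\mathbb R^p$ are known. The link $g$ maps $(0,1)$ onto $\mathbb R$ and has a continuous positive derivative, and its inverse is denoted by $F$. Links with a smaller range, such as the log and identity, are covered in Appendix C.5.

The matrix $H$ with rows $h_j^T$, $j\in S$, is assumed to have rank $p$. This adds nothing to the hypotheses of RSCH, because it is equivalent to invertibility of the matrix $\mathbb A$ in their conclusion.

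Let $\hat\beta$, with fitted values $\tilde\rho_j=F(h_j^T\hat\beta)$, solve
$$
\sum_{j\in S}\hat m_j\,w(\tilde\rho_j)(\hat\rho_j-\tilde\rho_j)h_j=0, \tag{5}
$$
where either $w=1$ or $w=1/(g'v)$. The first choice gives the equations displayed by RSCH. The second gives the score equations of the maximum likelihood estimator (MLE). The two coincide for the logit link, and both are treated here. Prevalence is estimated by (1) with $\hat\rho=\sum_{j=1}^k\gamma_j\tilde\rho_j$.

Appendix C shows that, with probability tending to one, (5) has a root and the MLE exists. For *any* choice of root, consistency and (3) hold for $\theta=(\sigma_e,\sigma_p,\beta^T,\rho,\pi)^T$. The matrices are those in (4), now with
$$
M=\sum_{j\in S}\frac{m_jw(\rho_j)}{g'(\rho_j)}h_jh_j^T,\qquad
K=\sum_{j\in S}m_jw(\rho_j)^2v(\rho_j)h_jh_j^T,\qquad
u=\sum_{j=1}^k\frac{\gamma_jh_j}{g'(\rho_j)}.
$$
The asymptotic variance of $\hat\pi$ is $V_{\pi,SRGM}=V(u^TM^{-1}KM^{-1}u)$, and the empirical sandwich estimator is consistent.

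The proof rests on a finite-sample identity. Suppose $0<\hat\rho_j<1$ for $j\in S$, and let $y$ have entries $y_j=g(\hat\rho_j)$. For a set $J\subseteq S$ of size $p$, let a subscript $J$ select the corresponding rows. If $H_J$ is invertible, then $\hat\beta_J=H_J^{-1}y_J$ fits those $p$ strata exactly. Every root of (5) is an average of these exact fits:
$$
\hat\beta=\sum_{J:\,\det H_J\ne0}\lambda_J\hat\beta_J,\qquad \lambda_J\ge0,\qquad \sum_J\lambda_J=1. \tag{6}
$$
For example, with three strata and $h_j=(1,j)^T$, the fitted slope lies between $y_2-y_1$ and $y_3-y_2$, whatever the link and the stratum sizes.

## 4 Discussion

All three limit theorems were obtained by writing the estimation error exactly as a convergent matrix times a vector of errors in sample proportions. For the closed-form estimators this is essentially the usual delta method, and no novelty is claimed.

The simplification is in the parametric case, where one linear system gives both consistency and the limit distribution.

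- Compared with RSCH, there is no remainder to bound, no Lindeberg condition to check, and no block matrix to invert. Existence and consistency of $\hat\beta$, on which their remainder bound relies, are also proved.
- Compared with the implicit function approach, there is no local solution to construct and then identify with the MLE, since (6) applies to all roots at once. The score is not differentiated, so one derivative of the link suffices.
- Compared with the convexity approach, there is no quadratic approximation, uniform convergence lemma, or lemma on nearness of minimizers. Links with a nonconcave log-likelihood, such as the cauchit, need no extra work.

The argument uses the assumption, also made by RSCH, that the number of strata is fixed. It does not address continuous covariates or a growing number of strata.

## Appendix A: Proofs for Section 2

By the central limit theorem, $\sqrt n(\hat\sigma_e-\sigma_e,\hat\sigma_p-\sigma_p,\hat\rho-\rho)$ converges in distribution to $(T_e,T_p,T_\rho)$. These are independent centered normal variables with variances $v(\sigma_e)/c_1$, $v(\sigma_p)/c_2$, and $\tau^2=v(\rho)/c_3$.

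For any choice of $\hat\rho$, equation (1) and $\Delta\pi=\rho+\sigma_p-1$ give
$$
\hat\Delta(\hat\pi-\pi)=(\hat\rho-\rho)-\pi(\hat\sigma_e-\sigma_e)+(1-\pi)(\hat\sigma_p-\sigma_p). \tag{A.1}
$$
Since $\hat\Delta\to_p\Delta>0$, Slutsky's theorem yields $\sqrt n(\hat\theta-\theta)\to_dT=(T_e,T_p,T_\rho,T_\pi)^T$, where
$$
\Delta T_\pi=T_\rho-\pi T_e+(1-\pi)T_p. \tag{A.2}
$$
In particular, $\hat\theta$ is consistent. Taking variances in (A.2) gives (2), and the plug-in estimator is consistent by continuity. Finally, $\mathbb AT=(c_1T_e,c_2T_p,c_3T_\rho,0)^T$ has covariance $\mathbb B$, which proves (3).

## Appendix B: Proofs for Section 3.2

### B.1 Proof of asymptotic normality

For $j\in S$, the law of large numbers gives $\hat m_j\to_pm_j>0$. Summing over the main study,
$$
\sqrt n(\hat\rho_j-\rho_j)=\hat m_j^{-1}\,n^{-1/2}\sum_i I(Z_i=z_j)(X_i-\rho_j).
$$
As vectors indexed by $j$, the summands are iid with mean zero. Their covariance is $\operatorname{diag}\{s_jv(\rho_j)\}$, because the strata are disjoint. Hence
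$$
\sqrt n\{\hat\sigma_e-\sigma_e,\ \hat\sigma_p-\sigma_p,\ (\hat\rho_j-\rho_j)_{j\in S}\}\to_d\{T_e,\ T_p,\ (G_j)_{j\in S}\}, \tag{B.1}
$$
where the limits are independent centered normal variables and $\operatorname{Var}(G_j)=v(\rho_j)/m_j$. This step allows some $s_j$ to be zero.

When all $s_j>0$, linearity of $\hat\rho$ and (A.1) give $\sqrt n(\hat\theta-\theta)\to_dT=(T_e,T_p,G^T,T_\rho,T_\pi)^T$, with $T_\rho=u^TG$ and $T_\pi$ as in (A.2). Consistency follows.

### B.2 Computation of asymptotic variance

The vector $\mathbb AT=(c_1T_e,c_2T_p,(MG)^T,0,0)^T$ has covariance $\mathbb B$, which proves (3). Taking variances in (A.2) gives (2) with $\tau^2=\sum_j\gamma_j^2v(\rho_j)/m_j$. The plug-in estimator is again consistent by continuity.

## Appendix C: Proofs for Section 3.3

The model forces $0<\rho_j<1$. By (B.1), it is therefore enough to work on the event that $n_{z_j}>0$ and $0<\hat\rho_j<1$ for all $j\in S$. On this event $y$ is defined, and $y\to_pH\beta$.

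### C.1 Proof of existence

The left side of (5) is minus the gradient at $\hat\beta$ of
$$
Q(b)=\sum_{j\in S}\hat m_jq_j(h_j^Tb),\qquad q_j(t)=\int_{y_j}^tw\{F(x)\}\{F(x)-\hat\rho_j\}\,dx\ \ge0.
$$
Each $q_j(t)$ tends to infinity as $|t|\to\infty$. For $w=1$, this holds because the integrand tends to $1-\hat\rho_j>0$ at $+\infty$ and to $-\hat\rho_j<0$ at $-\infty$. For $w=1/(g'v)$, it holds because
$$
q_j(t)=\text{constant}-\hat\rho_j\log F(t)-(1-\hat\rho_j)\log\{1-F(t)\}.
$$
Since $H$ has rank $p$, $Q(b)\to\infty$ as $\|b\|\to\infty$. Thus $Q$ has a minimizer, and every minimizer solves (5). For the second choice of $w$, the minimizers are exactly the MLEs.

### C.2 Proof of consistency

Let $\hat\beta$ be any root. By the mean value theorem,
$$
y_j-h_j^T\hat\beta=g(\hat\rho_j)-g(\tilde\rho_j)=g'(\xi_j)(\hat\rho_j-\tilde\rho_j)
$$
for some $\xi_j$ between $\hat\rho_j$ and $\tilde\rho_j$. Put $d_j=\hat m_jw(\tilde\rho_j)/g'(\xi_j)>0$ and $D=\operatorname{diag}(d_j)$. Then (5) reads
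$$
H^TDH\,\hat\beta=H^TDy. \tag{C.1}
$$

Let $H^{(l)}$ be $H$ with column $l$ replaced by $y$, and let $d_J=\prod_{j\in J}d_j$. The Cauchy-Binet formula states that $\det(P^TR)=\sum_J\det P_J\det R_J$ for $|S|\times p$ matrices, where $J$ runs over the subsets of size $p$. Together with Cramer's rule, it gives the $l$th coordinate of $\hat\beta$ as
$$
\frac{\det(H^TDH^{(l)})}{\det(H^TDH)}=\frac{\sum_Jd_J\det H_J\,\det H^{(l)}_J}{\sum_Jd_J(\det H_J)^2}.
$$
Terms with $\det H_J=0$ vanish from both sums. For the others, Cramer's rule gives $\det H_J^{(l)}=(\hat\beta_J)_l\det H_J$. This proves (6), with $\lambda_J$ proportional to $d_J(\det H_J)^2$.

Each of the finitely many $\hat\beta_J=H_J^{-1}y_J$ converges in probability to $\beta$. Therefore
$$
\|\hat\beta-\beta\|\le\max_J\|\hat\beta_J-\beta\|\to_p0.
$$

### C.3 Proof of asymptotic normality

For $j\in S$, both $\hat\rho_j$ and $\tilde\rho_j$ now converge in probability to $\rho_j$, and hence so does $\xi_j$. Thus $d_j\to_pm_jw(\rho_j)/g'(\rho_j)$ and $H^TDH\to_pM$, which is positive definite. The mean value theorem also gives
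$$
y_j-h_j^T\beta=\{g'(\rho_j)+o_p(1)\}(\hat\rho_j-\rho_j).
$$
By (C.1), (B.1), and Slutsky's theorem,
$$
\sqrt n(\hat\beta-\beta)=(H^TDH)^{-1}H^TD\,\sqrt n(y-H\beta)\ \to_d\ T_\beta=M^{-1}\sum_{j\in S}m_jw(\rho_j)G_jh_j.
$$

For every stratum, sampled or not, the mean value theorem applied to $F$ gives $\tilde\rho_j-\rho_j=\{1/g'(\rho_j)+o_p(1)\}h_j^T(\hat\beta-\beta)$. Hence $\sqrt n(\hat\rho-\rho)\to_dT_\rho=u^TT_\beta$, and (A.1) supplies $T_\pi$ as in (A.2).

Each of these scaled errors is the left side of (B.1) multiplied by a matrix that converges in probability to a constant. The convergence is therefore joint:
$$
\sqrt n(\hat\theta-\theta)\to_dT=(T_e,T_p,T_\beta^T,T_\rho,T_\pi)^T,
$$
and $T$ is centered normal. In particular, $\hat\theta$ is consistent.

### C.4 Computation and estimation of asymptotic variance

Independence of the $G_j$ gives $\operatorname{Cov}(MT_\beta)=K$. Hence $\mathbb AT=(c_1T_e,c_2T_p,(MT_\beta)^T,0,0)^T$ has covariance $\mathbb B$, which proves (3). Taking variances in (A.2) gives (2) with $\tau^2=u^TM^{-1}KM^{-1}u$.

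By continuity, substituting $\hat\theta$, $\tilde\rho_j$, $\hat m_j$, and $n_l/n$ into (4) gives a consistent estimator of $\mathbb A^{-1}\mathbb B\mathbb A^{-T}$. The version based on observed squared residuals differs only in replacing $v(\tilde\rho_j)$ in $K$ by
$$
n_{z_j}^{-1}\sum_{i:\,Z_i=z_j}(X_i-\tilde\rho_j)^2=v(\hat\rho_j)+(\hat\rho_j-\tilde\rho_j)^2\to_pv(\rho_j),
$$
so it is also consistent. If $w$ is continuously differentiable, $M$ may instead be estimated by minus the observed derivative of (5). This changes the estimate by $-\sum_{j\in S}\hat m_jw'(\tilde\rho_j)(\hat\rho_j-\tilde\rho_j)h_jh_j^T/g'(\tilde\rho_j)$, which tends to zero in probability.

### C.5 Links with restricted range

Suppose the range of $g$ is an open interval $U\ne\mathbb R$, and restrict $b$ so that $h_j^Tb\in U$ for $j\in S$. Sections C.2–C.4 apply unchanged, since consistency also places $h_j^T\hat\beta$ in $U$ for $j\notin S$ with probability tending to one. The MLE exists as in Section C.1, because its $q_j$ tends to infinity at both ends of $U$.

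For $w=1$, choose a compact interval $L\subset(0,1)$ containing every $\rho_j$ in its interior. Choose also a link $g^*$ as in Section 3.3, with range $\mathbb R$, that equals $g$ on $L$. The model holds for $g^*$ with the same $\beta$. By Sections C.1 and C.2, with probability tending to one a root for $g^*$ exists and has all its fitted values in $L$. It is then a root for $g$ as well. $\square$
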